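# Universal small-step preconditioner schedules for the one-shot framework with additional constraints

Claude

*Autonomous unpublished manuscript*

The extended one-shot iteration for design problems with $n$ additional equality constraints alternates steps of a contractive simulation with a preconditioned correction of $n$ further variables. The preconditioner normally approximates the reduced constraint Jacobian $H$. We ask whether a periodic schedule of preconditioners, fixed before the problem is known, can take its place. A schedule is called universal if, with exact inner solves, the linearized iteration converges for every invertible $H$ and all sufficiently small step multipliers. How small may depend on $H$. We characterize the universal schedules and prove that their shortest period is exactly $n^2+1$. The lower bound persists when the condition number of $H$ is bounded by a sufficiently large constant depending on $n$. For small multipliers, universal schedules remain locally convergent with sufficiently long finite inner cycles. One schedule of period $2(n^2+1)$ needs no more inner steps per correction than Bosse's bound prescribes for the exact Newton preconditioner.

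**Keywords:** one-shot method; constraints; periodic preconditioning; eigenvalue analysis; determinant preservers

**AMS Subject Classification:** 49M05; 65F08; 65H10; 15A86

## 1. Introduction

One-shot methods turn a slowly convergent simulation into an optimization method by interleaving state, adjoint and design updates [3]. Many applications impose constraints besides the state equation, such as a prescribed lift of an airfoil. This leads to
$$\min_{(u,y_1,y_2)} f(u,y_1,y_2),\quad\text{s.t. } y_2=\mathcal G(u,y_1,y_2)\ \text{ and }\ g(u,y_1,y_2)=0, \tag{1}$$
where $y_1$ and $g$ have $n$ components and $\|\mathcal G_{y_2}\|\le\rho$ for some $\rho\in(0,1)$. Additional constraints can be treated by augmented Lagrangians [6,17]. Bosse [2] instead makes them part of the state iteration. With the fixed design $u$ suppressed, his update is
$$y_2^+=\mathcal G^s(y_1,y_2),\qquad y_1^+=y_1-\alpha K\,g(y_1,y_2^+). \tag{2}$$
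Here $\mathcal G^s$ denotes an inner cycle of $s$ simulation steps, $\alpha>0$ is a step multiplier, and $K$ is the inverse of a preconditioner. Once this mapping is contractive, it can serve as the state solver in the multistep one-shot method of [3].

The ideal preconditioner is the projected Newton matrix
$$H=g_{y_1}+g_{y_2}Z,\qquad Z=(I-\mathcal G_{y_2})^{-1}\mathcal G_{y_1},$$
which we assume to be invertible. For $K=H^{-1}$ and $\alpha\le1$, the sufficient condition for convergence in [2, (16)] reads
$$s>\log_{1/\rho}(1+2\kappa),\qquad \kappa=\|g_{y_2}\|\,\|Z\|\,\|H^{-1}\|. \tag{3}$$
However, $H$ is defined only implicitly and is in general neither symmetric nor definite. No fixed $K$ can serve all problems, since it cannot serve both $H$ and $-H$.

We ask whether the stepping scheme can compensate for knowing nothing about $H$. Fix a *schedule* $K_1,\dots,K_p\in\mathbb R^{n\times n}$ and repeat the *sweep*
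$$(\text{STATE }y_2)^s\to\text{STATE}_{K_1}\,y_1\to\cdots\to(\text{STATE }y_2)^s\to\text{STATE}_{K_p}\,y_1. \tag{4}$$
Nothing is stored, estimated or adapted. Can one schedule work for every problem once $\alpha$ is small and $s$ is large, and how short can it be?

We show that such schedules exist and that **their shortest period is $n^2+1$**. All of them work by the same mechanism: their first-order effects cancel, and their second-order effect applies $H^\top$ between two constant matrices.

The closest earlier work known to us is that of Shugart and Altschuler [16]. For bilinear saddle-point problems, they show that two steps with opposite block step sizes produce a gradient step on the squared residual. Their schedules use the saddle-point structure. Second-order effects of oscillating inputs also underlie the nonlinear feedback laws of [15] for unknown control directions. Scalar multipliers alone require restrictions on the location of the spectrum; see [4] for sharp results.

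In control theory, periodic memoryless feedback has been designed for a given plant [1]. Families of plants have been handled by periodic controllers with memory [10,13] and by adaptive switching among finitely many gains [12]. The existence of some universal schedule is a short step from these ideas, as Example 1 shows. To our knowledge, the characterization, the exact period and the validity of (3) without knowledge of $H$ are new.

Section 2 constructs a universal schedule of period $n^2+1$. Section 3 contains the characterization and the matching lower bound. Section 4 treats finite inner cycles and gives a global convergence result under uniform bounds on the problem. Two examples follow in Section 5, and Section 6 concludes.

## 2. Fixed-point iteration with a periodic preconditioner

We use the Euclidean norm on $\mathbb R^n$ and write $\operatorname{spr}$ for the spectral radius. Except in Proposition 6, all spaces are finite-dimensional, $\mathcal G$ and $g$ are continuously differentiable, and derivatives are evaluated at a feasible point.

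Put $\Theta=\mathcal G_{y_2}^s$. In the variables $\eta=\delta y_1$ and $e=\delta y_2-Z\eta$, the linearization of the $j$th step of (4) is
$$\eta_{j+1}=\eta_j-\alpha K_j(H\eta_j+g_{y_2}\Theta e_j),\qquad e_{j+1}=\Theta e_j-Z(\eta_{j+1}-\eta_j). \tag{5}$$
For exact inner solves we have $\Theta=0$, and a sweep multiplies $\eta$ by $P(\alpha H)$, where
$$P(H)=(I-K_pH)\cdots(I-K_1H).$$
We call the schedule *admissible for $H$* if $\operatorname{spr}P(\alpha H)<1$ for all sufficiently small $\alpha>0$. It is *universal* if it is admissible for every invertible real $H$. Problems with $\mathcal G_{y_2}=0$ are instances of (1), so universality is necessary for the purpose stated in the introduction, whatever $s$ is used.

**Example 1 (Motivating example)** For $n=1$, the schedule $(-1,1)$ is universal because $P(\alpha H)=1-\alpha^2H^2$. For $n=2$, no schedule of multiples of $I$ is admissible for the rotation by $90^\circ$, since $|1+\mathrm it|\ge1$ for real $t$.

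In general, the pair $(K,-K)$ produces $I-\alpha^2KHKH$. If $K$ is the matrix unit with a one in position $(a,b)$, then $KHK=H_{ba}K$. The pair thus performs an update of the doubly stochastic Gauss–Seidel method [14] without reading $H_{ba}$. Running through all matrix units gives $I-\alpha^2H^\top H+O(\alpha^4)$, and hence a universal schedule of period $2n^2$.

Call a schedule *closed* if $\sum_jK_j=0$. In this case
$$P(\alpha H)=I-\alpha^2\Phi(H)H+O(\alpha^3),\qquad \Phi(H)=-\sum_{j>k}K_jHK_k. \tag{6}$$
The eigenvalues of a matrix $I-\alpha^2D+O(\alpha^3)$ have moduli
$$1-\alpha^2\operatorname{Re}\lambda+o(\alpha^2),\qquad \lambda\in\operatorname{spec}(D). \tag{7}$$

To every linear map $\Phi$ on $\mathbb R^{n\times n}$ we associate the $n^2\times n^2$ matrix $N$ defined by
$$\Phi(H)_{ab}=\sum_{c,d}N_{(a,c),(d,b)}H_{cd}.$$
Transposition corresponds to $N=I$. Replacing $\Phi(\cdot)$ by $A\Phi(\cdot)B$ replaces $N$ by $(A\otimes I)N(I\otimes B)$. If $\mathbf k_j$ is the vector of entries of $K_j$, then a closed schedule satisfies
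$$N=-\sum_{j>k}\mathbf k_j\mathbf k_k^\top,\qquad N+N^\top=\sum_j\mathbf k_j\mathbf k_j^\top. \tag{8}$$
In particular, for all $v,w\in\mathbb R^n$,
$$w^\top\Phi(vw^\top)v=\tfrac12\sum_j(w^\top K_jv)^2. \tag{9}$$

**PROPOSITION 1** *Let $A,B\in\mathbb R^{n\times n}$ be invertible.*

*(a) If $A\otimes B$ has positive definite symmetric part and $H$ is invertible, then all eigenvalues of $AH^\top BH$ have positive real part.*

*(b) If a closed schedule has $\Phi(H)=AH^\top B$ for all $H$, then $A\otimes B$ has positive definite symmetric part and the schedule is universal.*

*Proof* (a) Let $AH^\top BHv=\lambda v$ with $0\ne v\in\mathbb C^n$, and put $w=A^{-1}v$ and $r=Hv$. Multiplying $H^\top Br=\lambda w$ by $v^*$ gives $r^*Br=\lambda\,\overline{w^*Aw}$. Hence
$$\lambda\,|w^*Aw|^2=(w\otimes r)^*(A\otimes B)(w\otimes r),$$
and the right-hand side has positive real part.

(b) The matrix $N=A\otimes B$ is invertible. By the first identity in (8), the $\mathbf k_j$ span $\mathbb R^{n^2}$. By the second, $N+N^\top$ is positive definite. Now apply (a), (6) and (7). ∎

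To shorten the schedule of Example 1, we let all matrix entries oscillate at once, each at its own frequency. Index rows and columns by $0,\dots,n-1$, and set
$$q=n^2+1,\qquad \zeta=e^{2\pi\mathrm i/q},\qquad a'=n-1-a,\qquad m(a,b)=1+a+nb.$$
The function $m$ takes each value $1,\dots,q-1$ once, and $m(a',b')=q-m(a,b)$.

Real matrices are obtained by the standard transformation for centrohermitian matrices [11]. Let $J$ be the permutation matrix of $a\mapsto a'$. The matrix $U=(I+\mathrm iJ)/\sqrt2$ is symmetric and unitary, with $JU^*=-\mathrm iU$ and $UJ=\mathrm iU^*$. Writing $\hat X=UXU^*$, we get
$$(\widehat{X^\top})_{ab}=\hat X_{b'a'},\qquad X\text{ is real}\iff\hat X_{a'b'}=\overline{\hat X_{ab}}\ \text{ for all }a,b. \tag{10}$$

**PROPOSITION 2** *Define $K_1,\dots,K_q$ by*
$$(\hat K_j)_{ab}=\omega_{m(a,b)}\,\zeta^{j\,m(a,b)},\qquad \omega_m=\Big(\frac2q\sin\frac{\pi m}q\Big)^{1/2}. \tag{11}$$
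*These matrices are real and invertible, and they form a universal schedule.*

*Proof* Since $\omega_{q-m}=\omega_m$, the matrices are real by (10). The schedule is closed because no $m(a,b)$ is divisible by $q$. For $1\le m,\tilde m<q$,
$$\sum_{1\le k<j\le q}\zeta^{jm+k\tilde m}=\sum_{j=1}^q\zeta^{jm}\,\frac{\zeta^{j\tilde m}-\zeta^{\tilde m}}{\zeta^{\tilde m}-1}=\begin{cases}q/(\zeta^{-m}-1),&m+\tilde m=q,\\0,&\text{otherwise.}\end{cases}$$
Therefore only $(c,d)=(b',a')$ contributes to $\sum_{c,d}\sum_{j>k}(\hat K_j)_{ac}\hat H_{cd}(\hat K_k)_{db}$. With $m=m(a,b')$, we obtain
$$\widehat{\Phi(H)}_{ab}=\frac{q\,\omega_m^2}{1-\zeta^{-m}}\,\hat H_{b'a'}=e^{\mathrm i\pi(m/q-1/2)}\,(\widehat{H^\top})_{ab}.$$
The phase separates into a row term and a column term:
$$\pi\Big(\frac{m(a,b')}q-\frac12\Big)=\theta_a-n\theta_b,\qquad \theta_a=\frac{\pi(2a-n+1)}{2q}.$$
Thus $\Phi(H)=WH^\top W^{-n}$, where $\hat W=\operatorname{diag}(e^{\mathrm i\theta_a})$. The matrix $W$ is real by (10), and Proposition 1 gives universality.

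Up to invertible diagonal factors, $\hat K_j$ is the matrix $[\sin^{1/2}(t_a+\psi_b)]$ with $t_a=\pi(a+1)/q$ and $\psi_b=\pi nb/q$. All functions $\sin(t+\psi_b)$ are positive on $[t_0,t_{n-1}]$. It suffices to show that, for non-integer $r$, a nontrivial combination of $k$ of the functions $\sin^r(t+\psi_b)$ has fewer than $k$ zeros there.

This is clear for $k=1$. For $k>1$, divide by one of the functions, say that with index $b_0$, and use
$$\frac{d}{dt}\,\frac{\sin^r(t+\psi_b)}{\sin^r(t+\psi_{b_0})}=r\sin(\psi_{b_0}-\psi_b)\,\frac{\sin^{r-1}(t+\psi_b)}{\sin^{r+1}(t+\psi_{b_0})}.$$
Rolle's theorem reduces the assertion to the case of $k-1$ functions and exponent $r-1$. ∎

## 3. Eigenvalue analysis and the shortest period

The main obstacle to a converse of Proposition 1 is that $\Phi(H)$ might be singular for every $H$. Convergence would then be decided by terms of higher order in (6). We first exclude this possibility. The proof combines (9) with Flanders' maximal-rank argument [7] and the Wong sequences used in [9].

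**PROPOSITION 3** *If a schedule is admissible for all orthogonal $H$, then it is closed and the polynomial $\det\Phi(H)$ is not identically zero.*

*Proof* Suppose $S=\sum_jK_j\ne0$. The singular value decomposition gives an orthogonal $H$ with $\operatorname{tr}(SH)<0$. Then $\det P(\alpha H)=1-\alpha\operatorname{tr}(SH)+O(\alpha^2)>1$ for small $\alpha>0$, a contradiction. So the schedule is closed.

Suppose now that $\det\Phi\equiv0$. Let $\Phi_0$ have maximal rank in the range of $\Phi$, and let $\Phi_0^\dagger$ be its Moore–Penrose inverse. Take $0\ne x\in\ker\Phi_0$ and any $z\in\ker\Phi_0^\top$. For $M$ in the range of $\Phi$, the rank of $\Phi_0+tM$ cannot exceed that of $\Phi_0$. In bases of singular vectors of $\Phi_0$, the Schur complement of the invertible block therefore vanishes for small $t$. Its Taylor coefficients give
$$z^\top M(\Phi_0^\dagger M)^mx=0\qquad\text{for all }m\ge0. \tag{12}$$

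Let $\mathcal K$ be the span of the $K_j$, and let products of subspaces denote spans of products. Define spaces of column and row vectors by
$$\mathcal X_i=\sum_{l=0}^i(\Phi_0^\dagger\mathcal K)^lx,\qquad \mathcal Z_i=\sum_{l=0}^iz^\top(\mathcal K\Phi_0^\dagger)^l.$$
Then $\mathcal Z_a\mathcal K\mathcal X_b=z^\top\mathcal K\mathcal X_{a+b}$. We claim that these spaces all vanish. Otherwise, let $m$ be minimal with $z^\top\mathcal K\mathcal X_m\ne0$.

For $i=0,\dots,m$ we construct $v_i\in\mathcal X_i$ and $w_i^\top\in\mathcal Z_{m-i}$ with $w_i^\top\mathcal Kv_i\ne0$. Start with $v_0=x$, for which $w_0$ exists by the choice of $m$. Given $v_i$ and $w_i$, put $M_i=\Phi(v_iw_i^\top)$. By (9), (6) and the minimality of $m$,
$$w_i^\top M_iv_i>0,\qquad \operatorname{range}M_i\subset\mathcal K\mathcal X_i,\qquad M_i\mathcal X_b=0\ \text{ for }b<i. \tag{13}$$
If $i<m$, set $v_{i+1}=\Phi_0^\dagger M_iv_i\in\mathcal X_{i+1}$. We have
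$$\mathcal Z_{m-i}=\mathbb Rz^\top+\mathcal Z_{m-i-1}\mathcal K\Phi_0^\dagger\qquad\text{and}\qquad z^\top M_iv_i=0.$$
The first relation in (13) thus implies $\mathcal Z_{m-i-1}\mathcal Kv_{i+1}\ne0$, so $w_{i+1}$ exists. At the last stage $w_m$ is a multiple of $z$, and hence $z^\top M_mv_m\ne0$.

Insert $M=M_0+\dots+M_m$ into (12) and expand. By (13), a term
$$z^\top M_{i_m}\Phi_0^\dagger\cdots\Phi_0^\dagger M_{i_0}x$$
vanishes unless $i_0=0$, $i_m=m$ and $i_{l+1}\le i_l+1$ for all $l$. Only the term with $i_l=l$ remains, and it equals $z^\top M_mv_m\ne0$. This contradicts (12) and proves the claim.

Let $\mathcal X=\bigcup_i\mathcal X_i$. Since $z\in\ker\Phi_0^\top$ was arbitrary, $\mathcal K\mathcal X\subset\operatorname{range}\Phi_0$. Consequently,
$$\mathcal K\mathcal X=\Phi_0\Phi_0^\dagger\mathcal K\mathcal X\subset\Phi_0\mathcal X.$$
As $x\in\mathcal X\cap\ker\Phi_0$, we have $\dim\mathcal K\mathcal X<\dim\mathcal X$. Choose an orthogonal $H$ with $H\mathcal K\mathcal X\subset\mathcal X$. Every $K_jH$ maps $H^{-1}\mathcal X$ into its proper subspace $\mathcal K\mathcal X$. Hence $P(\alpha H)$ induces the identity on the quotient and has the eigenvalue one for every $\alpha$. This contradicts admissibility. ∎

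We need two classical results.

**(F)** By the theorem of Frobenius and Dieudonné [5], a bijective linear map on $\mathbb R^{n\times n}$ that preserves the determinant has the form $H\mapsto AHB$ or $H\mapsto AH^\top B$, with invertible real $A$ and $B$.

**(O)** The orbits of a smooth semialgebraic action of a Lie group are embedded submanifolds [8, Appendix B]. The orbit map is then a submersion onto the orbit and has continuous local sections. We apply this to linear substitutions in forms of degree $n$. If $\Phi_\nu$ are bijective linear maps on $\mathbb R^{n\times n}$ and $\det\circ\,\Phi_\nu\to\det$ coefficientwise, then $\det\circ\,\Phi_\nu=\det\circ\,T_\nu$ for linear maps $T_\nu\to\mathrm{id}$.

**PROPOSITION 4** *Consider a sequence of schedules of arbitrary periods. Suppose the $\nu$th is admissible for all $H$ with $\operatorname{cond}(H)\le R_\nu$, where $1\le R_\nu\to\infty$. Then, along a subsequence,*
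$$\Phi_\nu(H)=A_\nu\,T_\nu(H)^\top B_\nu$$
*with invertible $A_\nu,B_\nu$ and linear maps $T_\nu\to\mathrm{id}$. For a constant sequence one can take $T_\nu=\mathrm{id}$.*

*Proof* By Proposition 3, the schedules are closed and $D_\nu=\det\circ\,\Phi_\nu$ is a nonzero form of degree $n$. Multiplying a schedule by a positive number does not affect admissibility. We may therefore assume that $D_\nu$ has the same coefficient norm as $\det$, and that $D_\nu\to D$.

By (7), $\Phi_\nu(H)H$ has no negative eigenvalue when $\operatorname{cond}(H)\le R_\nu$, so its determinant is nonnegative. Thus $D(H)\det H\ge0$ for all $H$. If $H$ has $n$ distinct real eigenvalues, then $\det(H+tI)$ changes sign at $n$ points, and $D(H+tI)$ must vanish at each of them. Comparing leading coefficients gives $D(H)=D(I)\det H$. These matrices form an open set, so the normalization yields $D=\det$.

The map $\Phi_\nu$ is bijective for large $\nu$. Otherwise, a limit $X\ne0$ of normalized kernel elements would satisfy $\det(H+X)=\det H$ for all $H$. This is impossible, because there is a singular $H$ for which $H+X$ is invertible.

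Choose $T_\nu$ by (O), or $T_\nu=\mathrm{id}$ for a constant sequence, and apply (F) to $\Phi_\nu\circ T_\nu^{-1}$. For $n=1$ the two forms in (F) coincide. For $n\ge2$, it remains to exclude that
$$\Phi_\nu(H)=A_\nu T_\nu(H)B_\nu$$
for infinitely many $\nu$. For unit vectors $v,w$, put
$$\tilde v=\frac{B_\nu w}{\|B_\nu w\|},\qquad \tilde w=-\frac{A_\nu^{-1}v}{\|A_\nu^{-1}v\|}.$$
Fix $\vartheta>0$ such that a uniformly random unit vector lies within angle $\vartheta$ of a given line with probability less than $1/2$. Drawing $v$ and $w$ independently shows that there are $v_\nu,w_\nu$ for which $v_\nu$ makes an angle of at least $\vartheta$ with $\mathbb R\tilde v_\nu$, and $w_\nu$ does so with $\mathbb R\tilde w_\nu$.

Along a subsequence, these vectors converge to linearly independent pairs $(v,\tilde v)$ and $(w,\tilde w)$. Choose an invertible $H_0$ with $H_0v=w$ and $H_0\tilde v=\tilde w$. The map $H\mapsto(Hv,H\tilde v)$ is surjective, so the perturbed linear systems
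$$Hv_\nu=w_\nu,\qquad T_\nu(H)\tilde v_\nu=\tilde w_\nu$$
have solutions $H_\nu\to H_0$. For these,
$$\Phi_\nu(H_\nu)H_\nu v_\nu=-\frac{\|B_\nu w_\nu\|}{\|A_\nu^{-1}v_\nu\|}\,v_\nu.$$
This is a negative eigenvalue although $\operatorname{cond}(H_\nu)$ remains bounded, a contradiction. ∎

We can now answer the question of the introduction.

**THEOREM 1** *Let $n\ge1$.*

*(a) A schedule is universal if and only if $\sum_jK_j=0$ and there are invertible real matrices $A,B$ with*
$$-\sum_{j>k}K_jHK_k=AH^\top B\qquad\text{for all }H.$$

*(b) There is a finite $R(n)\ge1$ with the following property. If a schedule is admissible for all $H$ with $\operatorname{cond}(H)\le R(n)$, then its members sum to zero and span $\mathbb R^{n\times n}$. In particular, $p\ge n^2+1$.*

*(c) The shortest period of a universal schedule is $n^2+1$, and it is attained by invertible matrices.*

*Proof* Part (a) follows from Propositions 1 and 3 and the case of a constant sequence in Proposition 4.

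If (b) were false, there would be a sequence as in Proposition 4 in which no schedule spans $\mathbb R^{n\times n}$. By (8), all associated matrices $N_\nu$ would be singular. But Proposition 4 gives, along a subsequence,
$$N_\nu=(A_\nu\otimes I)\tilde N_\nu(I\otimes B_\nu)\qquad\text{with }\tilde N_\nu\to I,$$
a contradiction. A spanning family with zero sum has at least $n^2+1$ members.

Part (c) follows from (b) and Proposition 2. ∎

Part (b) also limits long schedules. No sequence of scalar multiples of fewer than $n^2$ fixed matrices is universal, whatever its period and signs.

## 4. Enforcing contraction for finite inner cycles

For finite $s$, the state $y_2$ lags behind the oscillation of $y_1$. This lag enters at the same order as $\Phi$. In the following, indices of $K_j$ are taken modulo $p$.

**PROPOSITION 5** *For a closed schedule and $\alpha\to0$, all but $n$ eigenvalues of the Jacobian of a sweep tend to those of $\Theta^p$. The other $n$ are the eigenvalues of a matrix*
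$$I-\alpha^2(\Phi(H)+\Delta)H+O(\alpha^3),$$
*where*
$$\Delta=\sum_{l\ge1}\sum_{j=1}^pK_jF_lK_{j-l},\qquad F_l=g_{y_2}\Theta^lZ. \tag{14}$$

*Proof* At $\alpha=0$, the Jacobian in the variables (5) is $\operatorname{diag}(I,\Theta^p)$. The two blocks have disjoint spectra. Hence the eigenvalues near one belong to an invariant subspace $e=V(\alpha)\eta$, with $V$ analytic and $V(0)=0$.

Start a sweep in this subspace with $\eta_1=\eta$. Then
$$\eta_j=\eta-\alpha\sum_{k<j}K_kH\eta+O(\alpha^2),\qquad e_j=\alpha\dot e_j+O(\alpha^2),$$
where $\dot e_{j+1}=\Theta\dot e_j+ZK_jH\eta$. Invariance gives $\dot e_{p+1}=V'(0)\eta=\dot e_1$. The unique periodic solution of this recursion is
$$\dot e_j=\sum_{l\ge1}\Theta^{l-1}ZK_{j-l}H\eta.$$
Insert both expansions into the first equation of (5) and sum over $j$. ∎

The effect of the lag is particularly easy to bound for the *paired schedule*
$$(E_1,-E_1,\dots,E_q,-E_q),\qquad (\hat E_j)_{ab}=q^{-1/2}\zeta^{j\,m(a,b)}. \tag{15}$$
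Its period is $2(n^2+1)$. The $E_j$ are real matrices of rank one and norm $n/\sqrt q<1$. Orthogonality of the powers of $\zeta$ shows that $X=\sum_{j=1}^qE_jFE_{j-k}$ satisfies
$$\hat X_{ab}=\zeta^{k\,m(a,b')}(\widehat{F^\top})_{ab}.$$
The scalar factor is a product of a row phase and a column phase. Therefore
$$\sum_jE_jFE_j=F^\top,\qquad \Big\|\sum_jE_jFE_{j-k}\Big\|=\|F\|\quad\text{for all }k. \tag{16}$$
Terms from different pairs cancel in (6), so the paired schedule has $\Phi(H)=H^\top$.

**THEOREM 2** *Fix a universal schedule.*

*(a) There is a $\beta>0$, depending only on the schedule, with the following property. For every problem with invertible $H$ and every*
$$s>\log_{1/\rho}(1+\beta\kappa), \tag{17}$$
*the Jacobian of a sweep has spectral radius less than one for all sufficiently small $\alpha>0$.*

*(b) For the paired schedule one can take $\beta=2$, so that (17) coincides with (3).*

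*(c) For every $s\ge1$ and $\rho\in(0,1)$, there is an affine problem with $\|\mathcal G_{y_2}\|\le\rho$ and orthogonal $H$ for which this spectral radius exceeds one for all sufficiently small $\alpha>0$.*

*Proof* (a) Put $\varepsilon=\rho^s$. Condition (17) is equivalent to $\beta\kappa\varepsilon/(1-\varepsilon)<1$. With $\mu=\sum_j\|K_j\|^2$, formula (14) and the Cauchy–Schwarz inequality give
$$\|\Delta\|\,\|H^{-1}\|\le\mu\,\frac{\kappa\varepsilon}{1-\varepsilon}<\frac\mu\beta. \tag{18}$$
By Theorem 1,
$$\Phi(H)+\Delta=\tilde AH^\top B,\qquad \tilde A=A+\Delta B^{-1}H^{-\top}.$$
The symmetric part of $A\otimes B$ is positive definite by Proposition 1(b). By (18), the same holds for $\tilde A\otimes B$ if $\beta$ is large enough in terms of $A$, $B$ and $\mu$. The assertion follows from Propositions 1(a) and 5 and from (7).

(b) Here $A=B=I$. For fixed $l$, split the inner sum in (14) according to the parity of $j$. Each part has the form $\pm\sum_iE_iF_lE_{i-k}$. By (16), estimate (18) holds with $\mu$ replaced by $2$. Thus $\beta=2$ gives $\|\tilde A-I\|<1$, which suffices.

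(c) Consider
$$\mathcal G(y_1,y_2)=ty_2+(1-t)y_1,\qquad g(y_1,y_2)=(H-F)y_1+Fy_2,$$
with $y_2\in\mathbb R^n$. Then $Z=I$, and $\Delta=\sum_lt^{sl}\sum_jK_jFK_{j-l}$ is independent of $H$. The coefficient of $t^{sp}$ is $\sum_jK_jFK_j$. It is nonzero for $F=vw^\top$ whenever some $w^\top K_jv\ne0$. Hence $\Delta\ne0$ for some $t\in(0,\rho]$.

Choose an orthogonal $H$ with $\operatorname{tr}(\Delta H)<0$, and multiply $F$ by a constant so large that $\operatorname{tr}((\Phi(H)+\Delta)H)<0$. Proposition 5 and (7) give the assertion. ∎

Under (17) and for small $\alpha$, a sweep is a contraction near the feasible point in a suitable norm, as required of the state solver in [2,3]. Part (c) shows that damping cannot replace the inner cycles.

Since a schedule contains no approximation of $H$, the Jacobian may also change greatly along the iteration. This permits a global result.

**PROPOSITION 6** *Let $y_2$ range over a Banach space, and let the following hold globally.*

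- *Each $\mathcal G(y_1,\cdot)$ is a $\rho$-contraction, and its fixed point $y_2^*(y_1)$ is $d$-Lipschitz in $y_1$.*
- *Each $g(y_1,\cdot)$ is $c$-Lipschitz.*
- *The function $\phi(y_1)=g(y_1,y_2^*(y_1))$ has an $L$-Lipschitz Jacobian whose singular values lie in $[\sigma,\Lambda]$, with $\sigma>0$.*

*Use the paired schedule with $s\ge\log_{1/\rho}(4+8qcd/\sigma)$, and start from any point $(y_1^0,y_2^*(y_1^0))$. There is an $\alpha_0>0$, depending only on $n,\sigma,\Lambda,L$ and $\|\phi(y_1^0)\|$, such that for $0<\alpha\le\alpha_0$ each sweep multiplies $\|\phi\|$ by at most $1-\alpha^2\sigma^2/4$. The iterates converge to a feasible point.*

*Proof* Let $x_1,\dots,x_{2q+1}$ be the values of $y_1$ in one sweep. Put $r=\phi(x_1)$, $H=\phi'(x_1)$ and $\varepsilon=\rho^s$. Let $\tau_j$ be the distance of $y_2$ from $y_2^*(x_j)$ before step $j$. Then
$$x_{j+1}=x_j-\alpha K_j(\phi(x_j)+\delta_j),\qquad \|\delta_j\|\le c\varepsilon\tau_j,\qquad \tau_{j+1}\le\varepsilon\tau_j+d\|x_{j+1}-x_j\|.$$
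Assume $\|r\|\le\|\phi(y_1^0)\|$ and $\tau_1\le2d\alpha\|r\|$, as is true in the first sweep. We have $\|K_j\|\le1$, $\varepsilon\le1/4$ and $8qcd\varepsilon\le\sigma$. For small $\alpha$, induction on $j$ therefore gives
$$\|\delta_j\|\le\frac{\alpha\sigma\|r\|}{4q},\qquad \|x_{j+1}-x_j\|\le\tfrac54\alpha\|r\|,\qquad \tau_{j+1}\le\tfrac74d\alpha\|r\|. \tag{19}$$
Here and below, smallness conditions and implied constants depend only on the quantities named for $\alpha_0$.

Taylor expansion gives $\phi(x_j)=r-\alpha H\sum_{k<j}K_kr+O(\alpha^2\|r\|)$. Summing the steps and using $\Phi(H)=H^\top$, we find
$$x_{2q+1}-x_1=-\alpha^2(H^\top r+\xi)+O(\alpha^3\|r\|),$$
where $\xi=\alpha^{-1}\sum_jK_j\delta_j$ has norm at most $\sigma\|r\|/2$. The new residual is
$$r^+=r-\alpha^2H(H^\top r+\xi)+O(\alpha^3\|r\|),$$
and
$$r^\top H(H^\top r+\xi)\ge\|H^\top r\|\big(\|H^\top r\|-\tfrac12\sigma\|r\|\big)\ge\tfrac12\sigma^2\|r\|^2.$$
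For small $\alpha$ it follows that
$$\tfrac78\|r\|\le\|r^+\|\le(1-\alpha^2\sigma^2/4)\|r\|.$$
Together with (19), this restores both assumptions for the next sweep. The increments of $y_1$ are thus summable, and the residuals and lags tend to zero. ∎

Neither $\alpha_0$ nor the reduction per sweep depends on $\rho$ or on the dimension of the state. The number of simulation steps per digit is therefore a bounded multiple of $1/\log(1/\rho)$ as $\rho\to1$, provided the other constants stay fixed. In this sense the constraint restoration has bounded retardation.

## 5. Examples

For two constraints, identify $\mathbb R^2$ with $\mathbb C$. Then (11) becomes the five-step schedule
$$K_jz=\sqrt{\tfrac25\sin\tfrac\pi5}\;\zeta^jz+\mathrm i\sqrt{\tfrac25\sin\tfrac{2\pi}5}\;\zeta^{3j}\bar z,\qquad \zeta=e^{2\pi\mathrm i/5},$$
and $W$ is the rotation by $-\pi/10$. The eigenvalues of $\Phi(H)H$ are $e^{\pm\mathrm i\pi/10}$ for every rotation $H$ and $e^{\pm3\mathrm i\pi/10}$ for every reflection. By Theorem 1, no schedule of four steps is universal.

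The second example is the Poisson problem of [2, Section 5]. Here $y_1$ is a constant source, $\mathcal G$ is the Jacobi iteration with mesh size $h=1/(2\ell)$, $\ell\ge2$, and $g$ prescribes the value at the midpoint. We have $g_{y_1}=0$, $H=1/8$ and
$$g_{y_2}\mathcal G_{y_2}^k\mathcal G_{y_1}=\tfrac12h^2\pi_k,$$
where $\pi_k$ is the probability that a simple random walk from the midpoint avoids the boundary for $k$ steps. For the schedule $(-1,1)$, formula (14) gives
$$\Phi(H)+\Delta=g_{y_2}(I+\Theta)^{-1}(I-\Theta)Z=\frac{h^2}2\sum_{k\ge0,\ \lfloor k/s\rfloor\text{ even}}(\pi_k-\pi_{k+s}).$$
The sequence $\pi_k$ is nonincreasing, and $\pi_{k+2}<\pi_k$ for large $k$. The sum is therefore positive for every $s\ge2$. Thus two Jacobi steps per correction give convergence on every such mesh, for sufficiently small, mesh-dependent $\alpha$. Replacing $g$ by $-g$ changes the signs of both $H$ and $\Phi(H)+\Delta$, so the conclusion is unaffected.

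## 6. Conclusion

For small step multipliers and sufficiently long inner cycles, the projected Newton preconditioner of the extended one-shot iteration can be replaced by a schedule that depends only on the number $n$ of additional constraints. The universal schedules are exactly the closed ones whose second-order term is a transposition between two invertible matrices. Their shortest period is $n^2+1$. With twice that period, the bound (3) on the inner cycle length carries over unchanged.

These results concern what is possible without memory or information about $H$. They do not imply a saving over an accurate preconditioner, since the progress per sweep is only of order $\alpha^2$.

Two questions remain open. The threshold $R(n)$ comes from a compactness argument, and we have no estimate for it. Moreover, the lower bound uses arbitrarily small multipliers. We do not know whether shorter periods are possible when upper and lower bounds on the singular values of $H$ are given and only one multiplier has to work.

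## References

[1] D. Aeyels and J.L. Willems, *Pole assignment for linear time-invariant systems by periodic memoryless output feedback*, Automatica 28 (1992), pp. 1159–1168.

[2] T. Bosse, *Augmenting the one-shot framework by additional constraints*, Optim. Methods Softw. (2016), doi:10.1080/10556788.2016.1180692.

[3] T. Bosse, L. Lehmann, and A. Griewank, *Adaptive sequencing of primal, dual, and design steps in simulation based optimization*, Comput. Optim. Appl. 57 (2014), pp. 731–760.

[4] C. Chen, E.N.W. Epperly, M.W. Mahoney, R.A. Meyer, and J. Urschel, *A new angle on matrix-vector complexity*, arXiv:2611.31955, 2026.

[5] J. Dieudonné, *Sur une généralisation du groupe orthogonal à quatre variables*, Arch. Math. 1 (1949), pp. 282–287.

[6] L. Fischer, N.R. Gauger, and L. Kusch, *One-shot optimization with additional inequality constraints*, arXiv:2606.02925, 2026.

[7] H. Flanders, *On spaces of linear transformations with bounded rank*, J. London Math. Soc. 37 (1962), pp. 10–16.

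[8] C.G. Gibson, *Singular Points of Smooth Mappings*, Research Notes in Mathematics 25, Pitman, London, 1979.

[9] G. Ivanyos, M. Karpinski, Y. Qiao, and M. Santha, *Generalized Wong sequences and their applications to Edmonds' problems*, J. Comput. System Sci. 81 (2015), pp. 1373–1386.

[10] P.P. Khargonekar, K. Poolla, and A. Tannenbaum, *Robust control of linear time-invariant plants using periodic compensation*, IEEE Trans. Automat. Control 30 (1985), pp. 1088–1096.

[11] A. Lee, *Centrohermitian and skew-centrohermitian matrices*, Linear Algebra Appl. 29 (1980), pp. 205–210.

[12] B. Mårtensson, *The unmixing problem*, IMA J. Math. Control Inform. 8 (1991), pp. 367–377.

[13] D.E. Miller, *Near optimal LQR performance for a compact set of plants*, IEEE Trans. Automat. Control 51 (2006), pp. 1423–1439.

[14] M. Razaviyayn, M. Hong, N. Reyhanian, and Z.-Q. Luo, *A linearly convergent doubly stochastic Gauss–Seidel algorithm for solving linear equations and a certain class of over-parameterized optimization problems*, Math. Program. 176 (2019), pp. 465–496.

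[15] A. Scheinker and M. Krstić, *Minimum-seeking for CLFs: Universal semiglobally stabilizing feedback under unknown control directions*, IEEE Trans. Automat. Control 58 (2013), pp. 1107–1122.

[16] H. Shugart and J.M. Altschuler, *Negative stepsizes make gradient-descent-ascent converge*, arXiv:2505.01423, 2025.

[17] A. Walther, N.R. Gauger, L. Kusch, and N. Richert, *On an extension of one-shot methods to incorporate additional constraints*, Optim. Methods Softw. (2016), doi:10.1080/10556788.2016.1146268.
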